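# An approximation scheme for second-order optimality on the whole critical cone, under uniform derivative and error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Second-order algorithms for nonlinear programming are usually shown to satisfy the sequential condition AKKT2, which controls curvature only on a subspace of the critical cone. Conditions on the whole cone lead to NP-hard subproblems. We show that these subproblems have a polynomial-time approximation scheme, built from AKKT2-type points.

We first consider nonconvex quadratically constrained quadratic programs on the unit ball of $\mathbb R^n$, given by $\nu$ quadratics whose linear and quadratic parts have norm at most one. We solve them globally, up to an additive error $\varepsilon$ in the objective and in each constraint, in $n^{O(1)}(\nu+1)^{O(\varepsilon^{-2})}$ real operations.

We then consider smooth problems with $\nu$ constraints. We assume a feasible starting point, a penalty function that is bounded below, bounds on the derivatives, and an error bound in the maximum norm. A point that is second-order stationary on the whole critical cone, with direction-dependent multipliers, is computed in $n^{O(1)}(\nu+2)^{O(\varepsilon^{-4})}$ operations. Its tolerance is $\varepsilon$ times a polynomial in the constant of these assumptions. No rank condition or strict complementarity is needed. Under the Gap Exponential Time Hypothesis, both exponents are optimal up to constant factors.

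*Keywords:* nonlinear programming; second-order optimality conditions; quadratically constrained quadratic programming; computational complexity

## 1. Introduction

We study the problem

$$\text{minimize } f(x)\quad\text{subject to } x\in\Omega:=\{x\in\mathbb R^n : h(x)=0,\ g(x)\le 0\}, \tag{1.1}$$

with $m$ equality constraints, $p$ inequality constraints and twice continuously differentiable data.

Andreani *et al.* (2017) identified what several second-order methods for (1.1) have in common. Their iterates are approximate KKT points at which

$$\nabla_x^2L(x,\lambda,\mu)+\sum_i\eta_i\nabla h_i(x)\nabla h_i(x)^{\mathrm T}+\sum_j\theta_j\nabla g_j(x)\nabla g_j(x)^{\mathrm T}\succeq-\delta\,\mathbb I \tag{1.2}$$

for some weights $\eta,\theta$ and a small $\delta$. Limits of such points are called AKKT2 points. Under a constraint qualification called CCP2, they satisfy the weak second-order condition (WSOC), which concerns only the lineality space of the critical cone.

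The same paper shows where this approach ends. AKKT2 does not imply the strong second-order condition (SSOC) even for bound constraints (Example 4.17 there). It does not imply WSOC under the Mangasarian–Fromovitz condition, MFCQ (Example 4.8 there). See also Gould & Toint (1999). Later work has weakened the constraint qualification (Andreani *et al.*, 2025) and strengthened the sequential condition (Li *et al.*, 2025).

The obstacle to treating the whole critical cone is computational. Testing curvature on a polyhedral cone is NP-hard (Murty & Kabadi, 1987), and so is locating a local minimizer of a quadratic program (Ahmadi & Zhang, 2022). Known methods handle this in one of three ways:

- They count only function evaluations and assume that nonconvex subproblems can be solved globally (Cartis *et al.*, 2022).
- They assume an approximation oracle for quadratic programs over the feasible set (Mokhtari *et al.*, 2018).
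- They spend time exponential in the number of inequalities (Nouiehed & Razaviyayn, 2020).

Quadratic subproblems are known to be tractable when the number of constraints is fixed (Barvinok, 1993; Bienstock, 2016). They can also be approximated over a polytope when the number of negative eigenvalues is fixed (Vavasis, 1992).

We show that, at a fixed tolerance and with fixed problem constants, the obstacle disappears for any number of constraints. We also determine the order of the exponent.

**Quadratic problems (Theorem 3.3).** Consider a problem on the unit ball of $\mathbb R^n$ defined by $\nu$ quadratics, whose linear parts have Euclidean norm at most one and whose matrices have spectral norm at most one. It can be solved globally, up to an additive $\varepsilon$ in the objective and in each constraint, by a deterministic algorithm using $n^{O(1)}(\nu+1)^{O(\varepsilon^{-2})}$ operations. No convexity or constraint qualification is assumed.

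**Smooth problems (Theorems 4.3 and 4.5).** Suppose that a feasible point is known. Suppose also that a constant $\kappa$ bounds the derivatives, the possible decrease of a penalty function, and the modulus of an error bound (Assumption 4.2). Then $n^{O(1)}(m+p+2)^{O(\varepsilon^{-4})}$ operations suffice to find a point where the classical second-order necessary condition holds on the whole critical cone, with tolerance $O(\kappa^4\varepsilon)$. The multiplier may depend on the direction. As $\varepsilon\to0$, limit points satisfy this condition exactly. They also satisfy SSOC, or WSOC, under every constraint qualification that gives it at local minimizers.

**Lower bounds (Theorem 5.3).** Under the Gap Exponential Time Hypothesis, the exponents $\varepsilon^{-2}$ and $\varepsilon^{-4}$ cannot be improved by more than a constant factor.

The error bound is measured by the largest violation of a single constraint. Its modulus is independent of the dimension for finite minimax problems, for example. For the orthant it is $\sqrt n$, so our results give no polynomial bound for bound-constrained problems.

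The proof starts from (1.2). In the theory of AKKT2, the rank-one terms are removed by restricting attention to their kernel. We use their *trace* instead. For the exponential penalty function, this trace is logarithmic in the number of constraints and independent of the dimension. For quadratic data, we turn (1.2) into an ellipsoid that contains no solution and whose matrix has small trace. The short axes of this ellipsoid must correlate with the direction to any solution, and a bounded search along them finds an approximate solution.

Several ingredients have precedents. The exponential penalty is classical (Bertsekas, 1982). Second-order points give global information in the analysis of low-rank semidefinite programming (Boumal *et al.*, 2016). Enumeration in a dominant eigenspace is used by Kolla (2011) and Arora *et al.* (2015), and our measure of progress is that of the perceptron (Novikoff, 1962). The outer loop in Section 4 is a standard one, related to Nesterov & Polyak (2006) and Cartis *et al.* (2022).

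Among related approximation results, Nemirovski *et al.* (1999) obtain a ratio of order $\log\nu$ over concentric ellipsoids. Additive schemes are known on the simplex and for other problems with sparse approximate solutions or small nets (Bomze & de Klerk, 2002; Brandão & Harrow, 2015; Barman, 2018). To our knowledge, none of these gives Theorem 3.3.

Section 2 contains the notation and two elementary lemmas. Section 3 treats quadratic problems, and Section 4 treats problem (1.1). Section 5 proves the lower bounds, and Section 6 contains final remarks.

## 2. Basic definitions and preliminary considerations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbb B$ for the closed unit ball, and $A(d,d)=\langle d,Ad\rangle$. The positive part of a vector $r$ is $r_+$.

We count operations on real numbers. Arithmetic operations, comparisons, square roots, exponentials and logarithms have unit cost. A spectral decomposition of a symmetric matrix of order $n$ costs $n^{O(1)}$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

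The Lagrangian of (1.1) is $L(x,\lambda,\mu)=f(x)+\langle\lambda,h(x)\rangle+\langle\mu,g(x)\rangle$. We measure infeasibility by

$$v(x):=\max\{0,|h_1(x)|,\dots,|h_m(x)|,g_1(x),\dots,g_p(x)\}.$$

For $x^*\in\Omega$, let $\Lambda(x^*)$ be the set of KKT multipliers. The critical cone $\mathscr C(x^*)$ consists of the directions $d$ such that

$$\langle\nabla f(x^*),d\rangle\le0,\qquad \langle\nabla h_i(x^*),d\rangle=0\ \text{ for all } i,\qquad \langle\nabla g_j(x^*),d\rangle\le0\ \text{ if } g_j(x^*)=0 .$$

The classical second-order necessary condition is

$$\text{for each } d\in\mathscr C(x^*)\text{ there is }(\lambda,\mu)\in\Lambda(x^*)\text{ with }\nabla_x^2L(x^*,\lambda,\mu)(d,d)\ge0. \tag{2.1}$$

It holds at local minimizers under MFCQ, and its strict version is sufficient for local optimality (Ben-Tal & Zowe, 1982; Bonnans & Shapiro, 2000). SSOC requires one multiplier to serve for all $d\in\mathscr C(x^*)$. WSOC requires one multiplier to serve for all $d$ orthogonal to the gradients of the active constraints.

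**Lemma 2.1** Let $\phi_1,\dots,\phi_N$ be twice differentiable, let $\beta>0$, and define

$$F(y)=\frac1\beta\ln\sum_{j=1}^N e^{\beta\phi_j(y)},\qquad \pi_j(y)=e^{\beta(\phi_j(y)-F(y))}.$$

Then $\pi$ is a probability vector, and

$$\max_j\phi_j\le F\le\sum_j\pi_j\phi_j+\frac{\ln N}{\beta},\qquad \nabla F=\sum_j\pi_j\nabla\phi_j, \tag{2.2}$$

$$\nabla^2F\preceq\sum_j\pi_j\nabla^2\phi_j+\beta\sum_j\pi_j\nabla\phi_j\nabla\phi_j^{\mathrm T}. \tag{2.3}$$

*Proof.* The first inequality is immediate. The second follows from
$$\beta\Big(F-\sum_j\pi_j\phi_j\Big)=-\sum_j\pi_j\ln\pi_j\le\ln N.$$
Differentiation gives the gradient. It also shows that $\nabla^2F$ equals the right-hand side of (2.3) minus $\beta\nabla F\nabla F^{\mathrm T}$. □

**Lemma 2.2** Let $F\ge0$ be smooth, and let $0<\tau\le1\le\Gamma$. Suppose that the second and third derivatives of $F$ along unit vectors are bounded in absolute value by $\Gamma$, at all points within distance one of $\{F\le F(0)\}$. Then at most $3\Gamma^2F(0)/\tau^3$ gradient or negative-curvature steps, starting at $0$, produce a point $y$ with

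$$F(y)\le F(0),\qquad\|\nabla F(y)\|\le\tau,\qquad\nabla^2F(y)\succeq-\tau\mathbb I. \tag{2.4}$$

*Proof.* Use steps of length $\tau/\Gamma$. If $\|\nabla F\|>\tau$, a step against the gradient reduces $F$ by at least $\tau^2/(2\Gamma)$.

If $\nabla^2F$ has an eigenvalue below $-\tau$, step along a corresponding eigenvector, with the sign that makes the linear term nonpositive. This reduces $F$ by at least $\tau^3/(2\Gamma^2)-\tau^3/(6\Gamma^2)$.

Each step therefore reduces $F$ by at least $\tau^3/(3\Gamma^2)$. □

## 3. From AKKT2 to global solutions of quadratic problems

Throughout this section $\nu\ge1$ and

$$q_i(x)=a_i+\langle b_i,x\rangle+H_i(x,x),\qquad \|b_i\|\le1,\quad\|H_i\|\le1,\qquad i=1,\dots,\nu, \tag{3.1}$$

where the $H_i$ are symmetric. We represent the unit ball by $q_0(x)=\|x\|^2-1$, which has the same form, and set

$$X:=\{x: q_i(x)\le0,\ i=0,\dots,\nu\}\subset\mathbb B.$$

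On $\mathbb B$ we have $|q_i-a_i|\le2$ and $\|\nabla q_i\|\le3$. In particular, $X$ is empty if some $a_i>2$.

### 3.1 *A second-order point gives a solution or an ellipsoid*

**Lemma 3.1** Let $0<\varepsilon\le1$, suppose that all $a_i\le2$, and put

$$k:=2000\,\varepsilon^{-2}\ln(3\nu+3).$$

Given $u\in\mathbb B$, one of the following can be computed in a number of operations polynomial in $n$, $\nu$ and $1/\varepsilon$:

(a) a point $x$ with $q_i(x)\le2\varepsilon$ for $i=0,\dots,\nu$;

(b) a matrix $S\succeq0$ with $\operatorname{tr}S\le k$ such that $S(x^*-u,x^*-u)\ge1$ for every $x^*\in X$.

*Proof.* Split each quadratic into its even and odd parts around $u$:

$$q_i(u+y)=p_i(y)+l_i(y),\qquad p_i(y):=q_i(u)+H_i(y,y),\qquad l_i(y):=\langle\nabla q_i(u),y\rangle .$$

Let $\phi_1,\dots,\phi_N$, with $N=3\nu+3$, be the functions $p_i$, $l_i$ and $-l_i$ for $i=0,\dots,\nu$. Define $F$ as in Lemma 2.1, and take

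$$\beta=\frac{8\ln N}{\varepsilon},\qquad\tau=\frac{\varepsilon}{16}.$$

*Step 1: computing a second-order point.* We have $F\ge|l_0|\ge0$ and $F(0)\le4+\varepsilon/8\le5$. If $F(y)\le F(0)$, then $p_0(y)=\|u\|^2-1+\|y\|^2\le5$. Hence

$$\|y\|\le 5/2\qquad\text{and}\qquad\|\nabla\phi_j(y)\|\le5\ \text{ for all } j. \tag{3.2}$$

On $4\mathbb B$, derivatives along a unit vector satisfy $|\phi_j'|\le8$, $|\phi_j''|\le2$ and $\phi_j'''=0$. With moments taken with respect to $\pi$,

$$F''=\mathrm E\phi''+\beta\operatorname{Var}\phi',\qquad F'''=3\beta\operatorname{Cov}(\phi',\phi'')+\beta^2\,\mathrm E(\phi'-\mathrm E\phi')^3 .$$

Thus Lemma 2.2 applies with $\Gamma=1100\beta^2$. It gives a point $y$ satisfying (2.4) in polynomially many operations.

If $F(y)\le\varepsilon$, then $p_i(y)\le\varepsilon$ and $l_i(y)\le\varepsilon$ for all $i$, so $x=u+y$ satisfies (a). From now on suppose that $F(y)>\varepsilon$.

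*Step 2: the multipliers exclude $u$.* Let $\mu_i$ be the weight that $\pi(y)$ gives to $p_i$. Put

$$q_\mu=\sum_i\mu_iq_i,\qquad H_\mu=\sum_i\mu_iH_i .$$

Let $\sigma$ be the sum of $\pi_j(y)\phi_j(y)$ over the linear functions $\pm l_i$. Since $\phi_j(y)\le F(y)$ and $F(y)\ge0$, we have $\sigma\le F(y)$. By homogeneity, (2.4) and (3.2),

$$2H_\mu(y,y)+\sigma=\langle\nabla F(y),y\rangle\le\tfrac52\tau .$$

Now (2.2) gives

$$F(y)\le q_\mu(u)+H_\mu(y,y)+\sigma+\frac\varepsilon8\le q_\mu(u)+\frac{F(y)}2+\frac54\tau+\frac\varepsilon8 .$$

Therefore

$$q_\mu(u)\ge\frac\varepsilon2-\frac{5\varepsilon}{64}-\frac\varepsilon8\ge\frac\varepsilon4. \tag{3.3}$$

*Step 3: the rank-one terms have small trace.* Put

$$W=\frac\beta2\sum_j\pi_j(y)\nabla\phi_j(y)\nabla\phi_j(y)^{\mathrm T}.$$

By (2.3), (2.4) and (3.2),

$$H_\mu+W\succeq-\frac\tau2\,\mathbb I,\qquad\operatorname{tr}W\le\frac{25\beta}2=\frac{100\ln N}{\varepsilon}. \tag{3.4}$$

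This is an inequality of the form (1.2), with a bound on the trace of the added terms.

*Step 4: the ellipsoid.* Let $x^*\in X$, $w=x^*-u$ and $\zeta=\nabla q_\mu(u)$. Then $\|w\|\le2$ and $\|\zeta\|\le3$. From (3.3) and (3.4),

$$0\ge q_\mu(x^*)=q_\mu(u)+\langle\zeta,w\rangle+H_\mu(w,w)\ge\frac\varepsilon8+\langle\zeta,w\rangle-W(w,w).$$

Also, $-\langle\zeta,w\rangle\le\varepsilon/16+(4/\varepsilon)\langle\zeta,w\rangle^2$. Hence the matrix

$$S:=\frac{16}{\varepsilon}\Big(W+\frac4\varepsilon\zeta\zeta^{\mathrm T}\Big)$$

satisfies $S(w,w)\ge1$. It does not depend on $x^*$. Since $N\ge6$,

$$\operatorname{tr}S\le\frac{1600\ln N+576}{\varepsilon^2}\le k .$$

This proves (b). □

### 3.2 *Searching along the short axes*

The next lemma does not use the quadratic structure. The number of calls in it is independent of $n$.

**Lemma 3.2** Let $X\subset\mathbb B$ and $k\ge1$. Suppose that an oracle, called at $u\in\mathbb B$, either reports success or returns $S\succeq0$ such that

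$$\operatorname{tr}S\le k,\qquad S(x^*-u,x^*-u)\ge1\quad\text{for all }x^*\in X .$$

There is a deterministic procedure that makes at most $4^{14k+1}$ calls and $2^{O(k)}n^{O(1)}$ further operations. If $X\neq\emptyset$, one of its calls reports success.

*Proof.* We explore a tree in which each node has a centre $u\in\mathbb B$ and a cost $c\ge0$. The root has $u=0$ and $c=0$.

At a node, call the oracle at $u$, and stop if it reports success. Otherwise, let $e_1,\dots,e_n$ be orthonormal eigenvectors of $S$, with eigenvalues $s_1\ge\dots\ge s_n\ge0$. Create one child for each $d\in\{1,\dots,n\}$ and each $z\in\mathbb Z^d$ such that

$$d\le\|z\|^2\le7k-c .$$

This child has cost $c+\|z\|^2$. Its centre is the projection onto $\mathbb B$ of

$$u+\frac1{2\sqrt k}\sum_{j=1}^dz_je_j .$$

*Size of the tree.* A node is determined by the vectors $z$ on its path from the root. Write each coordinate $z_j$ as $|z_j|$ copies of its sign, followed by a comma. Use a semicolon instead of the comma after the last coordinate of a vector.

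This encodes nodes injectively by words in four symbols. Each vector uses $\|z\|_1+d\le2\|z\|^2$ symbols, so each word has length at most $14k$. There are therefore at most $4^{14k+1}$ nodes, and the children of a node can be listed in $2^{O(k)}n^{O(1)}$ operations.

*Success.* Fix $x^*\in X$. Call a node *good* if

$$\|x^*-u\|^2\le1-\frac c{7k}. \tag{3.5}$$

The root is good. Since the tree is finite, it suffices to show that a good node at which the oracle returns a matrix has a good child.

Let $w=x^*-u$, $w_j=\langle w,e_j\rangle$ and $s_{n+1}=0$. Summation by parts gives

$$0\le S(w,w)-\frac{\operatorname{tr}S}{k}=\sum_{d=1}^n(s_d-s_{d+1})\Big(\sum_{j=1}^dw_j^2-\frac dk\Big).$$

The coefficients $s_d-s_{d+1}$ are nonnegative, and their sum is $s_1>0$. Hence $\sum_{j\le d}w_j^2\ge d/k$ for some $d$.

For this $d$, put $\omega=2\sqrt k\,(w_1,\dots,w_d)$, so that $\|\omega\|^2\ge4d$. Round each coordinate of $\omega$ to a nearest integer to obtain $z$. Then

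$$\|z-\omega\|\le\frac{\sqrt d}2\le\frac{\|\omega\|}4,\qquad\text{and so}\qquad d\le\|z\|^2\le\frac{25}{16}\|\omega\|^2 .$$

Projection onto $\mathbb B$ does not increase the distance to $x^*$. Thus the centre $u'$ associated with $z$ satisfies

$$\|x^*-u'\|^2\le\|w\|^2-\frac{\|\omega\|^2-\|z-\omega\|^2}{4k}\le\|w\|^2-\frac{3\|z\|^2}{20k}\le1-\frac{c+\|z\|^2}{7k}.$$

The left-hand side is nonnegative, so $c+\|z\|^2\le7k$. Hence $z$ defines a child, and this child is good. □

### 3.3 *The approximation scheme*

**Theorem 3.3** Let $q_1,\dots,q_\nu$ satisfy (3.1). Partition $\{1,\dots,\nu\}$ into a nonempty set $I$ and a possibly empty set $J$. Suppose that the problem

$$q^*:=\min\Big\{\max_{i\in I}q_i(x)\ :\ x\in\mathbb B,\ \ q_j(x)\le0\ \text{ for } j\in J\Big\} \tag{3.6}$$

is feasible. For $0<\varepsilon\le1$, a deterministic algorithm computes $x\in\mathbb B$ with

$$\max_{i\in I}q_i(x)\le q^*+\varepsilon,\qquad q_j(x)\le\varepsilon\ \text{ for } j\in J, \tag{3.7}$$

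in $n^{O(1)}(\nu+1)^{O(\varepsilon^{-2})}$ operations.

*Proof.* Let $\varepsilon'=\varepsilon/8$ and $a=\max_{i\in I}a_i$. Then $q^*\in[a-2,a+2]$. Take a grid of $O(1/\varepsilon)$ points in this interval that contains both endpoints and has mesh at most $\varepsilon'$.

For each grid point $t$, consider the system

$$q_0\le0,\qquad q_i-t\le0\ \ (i\in I),\qquad q_j\le0\ \ (j\in J).$$

Skip it if one of its constant terms exceeds $2$, since it then has no solution. Otherwise run Lemma 3.2, using Lemma 3.1 with tolerance $\varepsilon'$ as the oracle and counting alternative (a) as success.

A successful run returns a point that violates each inequality by at most $2\varepsilon'$. Its norm is at most $1+\varepsilon'$. The gradients of the $q_i$ have norm at most $5$ on $2\mathbb B$, so its projection onto $\mathbb B$ violates each inequality by at most $7\varepsilon'$.

Among these projections, return one with the least value of $\max_{i\in I}q_i$. Some grid point lies in $[q^*,q^*+\varepsilon']$. Its system has a solution, so its run succeeds. This proves (3.7).

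Finally, $2^{O(k)}=(\nu+1)^{O(\varepsilon^{-2})}$, and this factor absorbs all polynomial factors in $\nu$ and $1/\varepsilon$. □

## 4. Second-order optimality on the whole critical cone

### 4.1 *The approximate condition and the assumptions*

**Definition 4.1** Let $\varepsilon,K>0$. A point $x$ is an *$(\varepsilon,K)$-second-order minimizer* of (1.1) if $v(x)\le K\varepsilon^3$ and

$$f(y)\ge f(x)-K\big(\varepsilon^3+\|y-x\|^3\big)\qquad\text{for all }y\in\Omega. \tag{4.1}$$

Letting $\varepsilon\to0$ with $K$ fixed gives a sequential optimality condition. When $\nabla^2f$ is Lipschitz, it is necessary without any constraint qualification. Indeed, at a local minimizer $x$, inequality (4.1) holds with $\varepsilon=0$ for feasible $y$ near $x$. By Taylor's formula it holds for all other $y$ once $K$ is large.

**Assumption 4.2** A point $x^0\in\Omega$ and a constant $\kappa\ge1$ are known such that, with $X_0:=\{x:f(x)\le f(x^0),\ v(x)\le1\}$:

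**A.1** The Hessians of $f$, of each $h_i$ and of each $g_j$ are $\kappa$-Lipschitz on $\mathbb R^n$.

**A.2** $f+\kappa v\ge f(x^0)-\kappa$ on $\mathbb R^n$.

**A.3** The gradient and the Hessian of each of the functions $f,h_i,g_j$ have norm at most $\kappa$ on $X_0$.

**A.4** $\operatorname{dist}(x,\Omega)\le\kappa v(x)$ for all $x\in X_0$ with $v(x)\le1/\kappa$.

These conditions remain true when $\kappa$ is increased. If $X_0$ is compact, then A.4 holds for some $\kappa$ whenever a local error bound holds at each feasible point of $X_0$. This is so under MFCQ (Robinson, 1976) and under the relaxed constant rank condition, RCRCQ (Minchenko & Stakhovski, 2011).

For a minimax problem, written as the minimization of $t$ subject to $\psi_j(x)\le t$, the error bound holds with modulus one. This is true however many constraints are active, and whatever their rank.

### 4.2 *An algorithm*

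Put $\rho=8\kappa^3$ and $M=9\kappa^4$. Let $c_j$ run through the $2m+p+1$ functions $0$, $\pm h_1,\dots,\pm h_m$, $g_1,\dots,g_p$. Define

$$\psi_j:=f+\rho c_j,\qquad\Phi:=f+\rho v=\max_j\psi_j .$$

Since $M\ge(1+\rho)\kappa$, each $\psi_j$ has an $M$-Lipschitz Hessian. Its gradient and Hessian have norm at most $M$ on $X_0$. The model

$$T_x(d):=\max_j\Big\{\psi_j(x)+\langle\nabla\psi_j(x),d\rangle+\tfrac12\nabla^2\psi_j(x)(d,d)\Big\}$$

therefore satisfies

$$|\Phi(x+d)-T_x(d)|\le\tfrac16M\|d\|^3. \tag{4.2}$$

**Algorithm 1**

Given $0<\varepsilon\le1$, let $\mathcal R=\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}\cap(0,4)$. Set $x=x^0$.

1. For each $r\in\mathcal R$, use Theorem 3.3 to compute $d_r\in r\mathbb B$ with
$$T_x(d_r)\le\min_{\|d\|\le r}T_x(d)+\tfrac16Mr^3 .$$
2. If $T_x(d_r)\le\Phi(x)-\tfrac13Mr^3$ for some $r\in\mathcal R$, replace $x$ by $x+d_r$ and go to step 1. Otherwise return $x$.

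**Theorem 4.3** Under Assumption 4.2, Algorithm 1 evaluates the functions and their first two derivatives at no more than $1+\varepsilon^{-3}$ points. It performs

$$n^{O(1)}(m+p+2)^{O(\varepsilon^{-4})}$$

further operations. It returns $x\in X_0$ with $v(x)\le2\kappa\varepsilon^3$ and

$$\Phi(y)\ge\Phi(x)-M\big(\varepsilon^3+5\|y-x\|^3\big)\qquad\text{for all }y\in\mathbb R^n. \tag{4.3}$$

In particular, $x$ is an $(\varepsilon,45\kappa^4)$-second-order minimizer.

*Proof.* By (4.2), an accepted step reduces $\Phi$ by at least $M\varepsilon^3/6$. By A.2,

$$\Phi\ge f(x^0)-\kappa+(\rho-\kappa)v .$$

Since $\Phi(x^0)=f(x^0)$, there are at most $6\kappa/(M\varepsilon^3)\le\varepsilon^{-3}$ accepted steps. Moreover, every iterate satisfies $f(x)\le f(x^0)$ and

$$v(x)\le\frac{\kappa}{\rho-\kappa}\le\frac1{7\kappa^2}. \tag{4.4}$$

Thus all iterates lie in $X_0$.

The function $s\mapsto T_x(rs)/(2Mr)$ is a maximum of $2m+p+1$ quadratics. They satisfy (3.1), because $r<4$. Apply Theorem 3.3 with $J=\emptyset$ and tolerance $\varepsilon^2/12$. The resulting error in $T_x$ is at most $Mr\varepsilon^2/6\le Mr^3/6$, as step 1 requires. This gives the operation count.

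At termination, $T_x(d)\ge\Phi(x)-Mr^3/2$ whenever $\|d\|\le r$ and $r\in\mathcal R$. If $\|d\|\le2$, the least $r\in\mathcal R$ with $r\ge\|d\|$ satisfies $r^3\le\varepsilon^3+8\|d\|^3$. Hence (4.2) gives (4.3) for $y=x+d$. If $\|d\|>2$, then

$$T_x(d)\ge\Phi(x)-M\|d\|-\tfrac12M\|d\|^2\ge\Phi(x)-\tfrac12M\|d\|^3,$$

and (4.3) again follows from (4.2).

It remains to bound $v=v(x)$. Let $y$ be a nearest point of $\Omega$ to $x$. By A.4 and (4.4), $\|y-x\|\le\kappa v\le1/7$. Taylor's formula and (4.4) give

$$f(y)\le f(x)+2\kappa^2v,\qquad 5M\|y-x\|^3\le45\kappa^7v^3\le\kappa^3v .$$

Substituting in (4.3), we obtain $8\kappa^3v\le2\kappa^2v+\kappa^3v+9\kappa^4\varepsilon^3$. Hence $v\le2\kappa\varepsilon^3$. □

### 4.3 *Multipliers and limit points*

We now express (4.3) in terms of the Lagrangian. Call $d\in\mathbb B$ *$\varepsilon$-critical* at $x$ if, for all $i$ and $j$,

$$\langle\nabla f(x),d\rangle\le\kappa\varepsilon^2,\qquad|\langle\nabla h_i(x),d\rangle|\le\kappa\varepsilon^2,\qquad g_j(x)+\varepsilon\langle\nabla g_j(x),d\rangle\le v(x)+\kappa\varepsilon^3 .$$

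The conditions on the $g_j$ are one-sided, so directions that leave active constraints are included.

**Proposition 4.4** Let Assumption 4.2 hold, let $0<\varepsilon\le1$, and let $x\in X_0$ satisfy (4.3). For each $\varepsilon$-critical direction $d$ there are $\lambda\in\mathbb R^m$ and $\mu\in\mathbb R^p_+$, with $\|\lambda\|_1+\|\mu\|_1\le\rho$, such that

$$\|\nabla_xL(x,\lambda,\mu)\|\le170M\varepsilon,\qquad\sum_j\mu_j\max\{0,-g_j(x)\}\le170M\varepsilon^2,$$

$$\nabla_x^2L(x,\lambda,\mu)(d,d)\ge-16M\varepsilon .$$

*Proof.* For a probability vector $\pi$, put $\psi_\pi=\sum_j\pi_j\psi_j$. Then $\psi_\pi=L(\cdot,\lambda,\mu)$ for some $\lambda$ and $\mu\ge0$ with $\|\lambda\|_1+\|\mu\|_1\le\rho$. Moreover,

$$\Phi(x)-\psi_\pi(x)=\rho\sum_j\pi_j\big(v(x)-c_j(x)\big)\ge\sum_{j=1}^p\mu_j\max\{0,-g_j(x)\}\ge0. \tag{4.5}$$

Define the increasing convex function

$$e(t)=M\big(\varepsilon t+\tfrac12t^2+6(\varepsilon+t)^3+\varepsilon^3\big),\qquad t\ge0.$$

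Apply (4.3) and (4.2) with $y=x+\varepsilon d+z$, and use $\|\nabla^2\psi_j(x)\|\le M$. This shows that for each $z$ there is a $\pi$ such that

$$0\le\psi_\pi(x)-\Phi(x)+\langle\nabla\psi_\pi(x),\varepsilon d+z\rangle+\tfrac12\varepsilon^2\nabla^2\psi_\pi(x)(d,d)+e(\|z\|). \tag{4.6}$$

The right-hand side is affine in $\pi$ and convex in $z$. By the minimax theorem, a single $\pi$ satisfies (4.6) for all $z\in2\varepsilon\mathbb B$. Fix this $\pi$.

Since $d$ is $\varepsilon$-critical, $\psi_j(x)+\varepsilon\langle\nabla\psi_j(x),d\rangle\le\Phi(x)+M\varepsilon^3$ for every $j$. Taking $z=0$ in (4.6) and using $e(0)=7M\varepsilon^3$ gives the curvature bound.

Next take $z=-\varepsilon d-\varepsilon w$, where $w$ is a unit vector with $\langle\nabla\psi_\pi(x),w\rangle=\|\nabla\psi_\pi(x)\|$. Then

$$\Phi(x)-\psi_\pi(x)+\varepsilon\|\nabla\psi_\pi(x)\|\le\tfrac12M\varepsilon^2+e(2\varepsilon)\le170M\varepsilon^2 .$$

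Together with (4.5), this gives the other two bounds. □

**Theorem 4.5** Let Assumption 4.2 hold. Let $x^k$ be the output of Algorithm 1 with tolerance $\varepsilon_k\to0$, and let $x^*$ be a limit point of $\{x^k\}$. Then:

(a) $x^*$ is feasible, is a KKT point, and satisfies (2.1).

(b) Suppose that the constraints are such that SSOC holds at $x^*$ for every twice continuously differentiable objective having a local minimizer at $x^*$. Then SSOC holds at $x^*$ for $f$. The same statement is true for WSOC.

*Proof.* Passing to the limit in Theorem 4.3 gives $x^*\in X_0\cap\Omega$ and

$$\Phi(y)\ge\Phi(x^*)-5M\|y-x^*\|^3\qquad\text{for all }y. \tag{4.7}$$

Thus $x^*$ satisfies (4.3) for every $\varepsilon\in(0,1]$. Any $d\in\mathscr C(x^*)\cap\mathbb B$ is $\varepsilon$-critical at $x^*$ for all small $\varepsilon$. The multipliers given by Proposition 4.4 are bounded. Any of their limit points as $\varepsilon\to0$ belongs to $\Lambda(x^*)$ and has nonnegative curvature along $d$. This proves (a), the KKT condition being the case $d=0$.

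By (4.7), $x^*$ minimizes $f+5M\|\cdot-x^*\|^3$ over $\Omega$. This function is twice continuously differentiable, and it has the same gradient and Hessian at $x^*$ as $f$. This proves (b). □

Under Assumption 4.2, part (b) gives SSOC under linear independence or RCRCQ. It gives WSOC under CCP2 or the Baccari–Trad condition. See Andreani *et al.* (2017) for these conditions. In particular, the failures shown in Examples 4.8 and 4.17 of that paper cannot occur at these limit points.

## 5. The exponents are optimal

We use the Gap Exponential Time Hypothesis (Dinur, 2016; Manurangsi & Raghavendra, 2017). We state it for formulas with bounded occurrences, to which the usual sparse form reduces by the construction of Papadimitriou & Yannakakis (1991). Our proofs are reductions with rational data. They apply in the bit model, and also in the real-number model if the hypothesis is assumed there.

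**Hypothesis 5.1 (Gap-ETH)** There are $c_0,\gamma_0\in(0,1]$ and an integer $B$ with the following property. Consider formulas in conjunctive normal form with $n$ variables, three literals in each clause, and at most $B$ occurrences of each variable. No algorithm running in time $O(2^{c_0n})$ distinguishes between

- *yes-instances*, which are satisfiable, and
- *no-instances*, in which every assignment violates at least $\gamma_0n$ clauses.

After adding unused variables and adjusting the constants, we may assume that $n$ is a perfect square. Fix an integer $C\ge\sqrt{2+3B}$, and put $\gamma=\gamma_0/(2C^2)$.

The next construction groups constraints into blocks, a standard device in reductions from this hypothesis (see Chalermsook *et al.*, 2017).

**Lemma 5.2** Fix an integer $k\ge1$, and let $\eta=1/(4C\sqrt k)$. From a formula as above one can construct rational affine functions $l_i$ on $\mathbb R^n$ with $\|\nabla l_i\|\le1$, such that $\ell:=\max_il_i$ has the following properties:

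(a) $\ell\ge0$ and $\ell(0)=0$;

(b) for a yes-instance, $\ell(s^*)=0$ for some unit vector $s^*$;

(c) for a no-instance, $\|s\|\le1-\gamma+\ell(s)/\eta$ for all $s\in\mathbb R^n$.

The construction takes time $2^{C'n/k}n^{O(1)}$, where $C'$ depends only on $B$.

*Proof.* Represent assignments by the vertices of the cube $Q=[-n^{-1/2},n^{-1/2}]^n$, and literals by $\pm s_j$. Let $r(s)$ be the affine map with the following components:

- $s_j-n^{-1/2}$ and $-s_j-n^{-1/2}$, for each variable;
- $-n^{-1/2}$ minus the sum of the three literals, for each clause.

It has $n'\le(2+B)n$ components, and its linear part has norm at most $C$. We have $r(0)\le0$. At a vertex of $Q$, a clause component is nonpositive if the clause is satisfied, and equals $2n^{-1/2}$ otherwise.

We claim that for a no-instance,

$$\|s\|\le1-\gamma+2\theta,\qquad\text{where }\theta:=\|r(s)_+\|. \tag{5.1}$$

Let $s'$ be the projection of $s$ onto $Q$, and let $s''$ be a vertex nearest to $s'$. Then $\|s-s'\|\le\theta$ and $\|s''-s'\|^2\le1-\|s'\|^2$. Hence

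$$2\sqrt{\gamma_0}\le\|r(s'')_+\|\le2C\theta+C\sqrt{1-\|s'\|^2}.$$

If $2C\theta\le\sqrt{\gamma_0}$, this gives $\|s'\|^2\le1-2\gamma$, so $\|s'\|\le1-\gamma$. Otherwise $\theta\ge\gamma$, so $\|s'\|\le1\le1-\gamma+\theta$. In both cases (5.1) follows.

Choose a perfect square $b$ with $n'/k\le b\le4\lceil n'/k\rceil$. Split $r$ into at most $k$ blocks $r^t$, each with at most $b$ components. For each block and each nonnegative integer vector $z$ with $\|z\|\le2\sqrt b$, include the function

$$l(s)=\frac{\langle z,r^t(s)\rangle}{2C\sqrt b}.$$

Its gradient has norm at most one. Such a vector $z$ has $\|z\|_1\le2b$, so each block contributes at most $\binom{3b}{b}\le8^b$ functions. This gives the time bound. Since $z=0$ is included, (a) and (b) hold.

If $r^t(s)_+\ne0$, take $z=\big\lceil\sqrt b\,r^t(s)_+/\|r^t(s)_+\|\big\rceil$, rounding each coordinate up. Then $\|z\|\le2\sqrt b$ and $\langle z,r^t(s)\rangle\ge\sqrt b\,\|r^t(s)_+\|$. Thus $\|r^t(s)_+\|\le2C\ell(s)$ for every block, and $\theta\le2C\sqrt k\,\ell(s)$. Now (c) follows from (5.1). □

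**Theorem 5.3** Assume Hypothesis 5.1, and let $D$ denote the input size.

(a) There is $c>0$ such that, for every sufficiently small fixed rational $\varepsilon>0$, no algorithm computes $x\in\mathbb B$ satisfying (3.7) in time $O(D^{c/\varepsilon^2})$. This holds even if $J=\emptyset$ and all but one of the $q_i$ are affine.

(b) For every $K\ge1$ there is $c>0$ such that, for every sufficiently small fixed rational $\varepsilon>0$, no algorithm computes an $(\varepsilon,K)$-second-order minimizer in time $O(D^{c/\varepsilon^4})$. This holds even for problems with a quadratic objective and convex quadratic constraints that satisfy Assumption 4.2 with $\kappa=5$.

*Proof.* (a) Take $k=\lfloor(\gamma/(16C\varepsilon))^2\rfloor$, so that $\gamma\eta\ge4\varepsilon$. Consider the minimization over $\mathbb B$ of

$$\max\{1-\|s\|^2,\ \ell(s)\}.$$

For a yes-instance the minimum is $0$. For a no-instance, each $s\in\mathbb B$ satisfies either $\ell(s)\ge\gamma\eta/2$ or $1-\|s\|^2\ge1-\|s\|\ge\gamma/2$. The minimum is then at least $2\varepsilon$. A point satisfying (3.7) therefore distinguishes the two cases.

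The input size is $D\le2^{C'n/k}n^{O(1)}$, and $k$ is at least a constant multiple of $\varepsilon^{-2}$. If $c$ and $\varepsilon$ are small enough, both the construction and an algorithm of cost $O(D^{c/\varepsilon^2})$ take time $2^{c_0n/2}$ times a polynomial in $n$. This contradicts the hypothesis.

(b) Put $A=\lceil128K/\gamma\rceil$ and $k=\lfloor(16AC\varepsilon^2)^{-2}\rfloor$, so that $\eta\ge4A\varepsilon^2$. Let $\varepsilon$ be small, and in particular let $A\varepsilon\le1/4$ and $K\varepsilon^2\le1$. In the variables $(x,t)\in\mathbb R^n\times\mathbb R$, consider

$$\text{minimize } f(x,t)=t-A\varepsilon\|x\|^2\quad\text{subject to}\quad\varepsilon\,l_i(x/\varepsilon)\le t\ \text{ for all } i,\qquad\|x\|^2-\varepsilon^2\le t. \tag{5.2}$$

The feasible set is convex and contains the origin, which we take as the starting point.

*Assumption 4.2 holds with $\kappa=5$.* Condition A.1 is trivial. Increasing $t$ by $v(x,t)$ restores feasibility, which gives A.4. It also gives

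$$f+v\ge\max\{0,\|x\|^2-\varepsilon^2\}-A\varepsilon\|x\|^2\ge-A\varepsilon^3,$$

and hence A.2. On $X_0$ we have $t\le\|x\|^2/4$ and $\|x\|^2\le2+t$. Thus $\|x\|\le2$, and A.3 follows.

*Every approximate minimizer is close to the origin.* Let $z=(x,t)$ be an $(\varepsilon,K)$-second-order minimizer. Put $t'=t+v(z)$, so that $z'=(x,t')$ is feasible and $t'\ge0$. We claim that $R:=\|z'\|\le3\varepsilon$.

Suppose not. The point $y=(1-\varepsilon/R)z'$ is feasible, satisfies $\|y-z\|\le2\varepsilon$, and has

$$f(y)-f(z)\le v(z)-\frac\varepsilon R\big(t'-2A\varepsilon\|x\|^2\big).$$

By Definition 4.1, $t'-2A\varepsilon\|x\|^2\le10K\varepsilon^2R$. Since $\|x\|^2\le\varepsilon^2+t'$ and $2A\varepsilon\le1/2$, we obtain

$$t'\le\varepsilon^2+20K\varepsilon^2R .$$

Substitute this in $R^2\le\varepsilon^2+t'+t'^2$, divide by $R^2$, and use $R>3\varepsilon$. The result is $1\le2/9+O(K\varepsilon)$, which is false for small $\varepsilon$. This proves the claim.

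*The objective value distinguishes the two cases.* For a yes-instance, the point $(\varepsilon s^*,0)$ is feasible, has value $-A\varepsilon^3$, and lies within $5\varepsilon$ of $z$. By (4.1),

$$f(z)\le(-A+126K)\varepsilon^3 .$$

For a no-instance, put $s=x/\varepsilon$. Since $\|s\|\le3$, Lemma 5.2(c) gives $\|s\|^2\le1-\gamma+4\ell(s)/\eta$. Also $t'\ge\varepsilon\ell(s)$. Therefore

$$f(z)\ge\varepsilon\ell(s)-K\varepsilon^3-A\varepsilon^3\Big(1-\gamma+\frac{4\ell(s)}\eta\Big)\ge(-A+127K)\varepsilon^3 .$$

Thus $f(z)$ decides the instance. Here $k$ is at least a constant multiple of $\varepsilon^{-4}$, with the constant depending on $K$. The contradiction follows as in (a). □

## 6. Final remarks

The rank-one terms in AKKT2 are the reason why that condition can overlook directions of negative curvature. When their trace is controlled, they also indicate where to search for those directions. For problems satisfying Assumption 4.2 with a fixed constant, this makes second-order optimality on the whole critical cone attainable in polynomial time at every fixed tolerance. Under Gap-ETH, the degree of the polynomial is of order $\varepsilon^{-4}$.

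These are complexity results. The constants in our exponents are very large, and we make no claim that Algorithm 1 is practical. The upper bounds count real operations; we have not carried out a rounding-error analysis. The tolerance deteriorates with $\kappa$, so problems whose error bound modulus grows with the dimension are outside the polynomial regime.
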